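\documentclass[twocolumn,conference,10pt,letter]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bd}{{\bf d}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bx}{{\bf x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Scaled PS-DSF: A Multi-Resource Allocation Mechanism for Heterogeneous Servers, and the Limits of Pareto Optimal, Strategy-Proof Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The users of a data-center need several types of resources, and many of them can run only on some of its servers. Per-Server Dominant-Share Fairness (PS-DSF) provides sharing incentive, bottleneck fairness and envy freeness in this setting. However, it is guaranteed to be Pareto optimal and strategy-proof only when whole servers are time-shared. We introduce Scaled PS-DSF, a mechanism for servers whose resources may be divided. It provides sharing incentive and bottleneck fairness, it is Pareto optimal when all demands are positive, and no user gains by misreporting its demands or by concealing eligible servers. It does not withstand false claims of eligibility, and a user may envy someone who can run on a server that it cannot. We prove that both limitations are unavoidable. If false claims are possible, then no Pareto optimal and strategy-proof mechanism guarantees bottleneck fairness or any fixed fraction of sharing incentive, even for two users and four resource types. If only demands can be misreported, then for weighted users no Pareto optimal, strategy-proof and envy-free mechanism guarantees any fixed fraction of sharing incentive, even for two resource types.
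\end{abstract}

\section{Introduction}
A shared computing cluster has to divide CPU, memory and other resources among users whose tasks consume them in different proportions. For a single resource pool, Dominant Resource Fairness (DRF) does this with sharing incentive, envy freeness, bottleneck fairness, Pareto optimality and strategy proofness \cite{DRF,Parkes}. A real cluster departs from this model in two ways: a) its resources are spread over servers with different configurations, and b) placement constraints confine each user to some of the servers. It is natural to ask how many of the five properties survive.

There are extensions of DRF to heterogeneous servers without placement constraints \cite{DRFH,CDRF}, and there are max-min fair schedulers for one resource with such constraints \cite{Choosy}. Task Share Fairness (TSF) handles both features \cite{TSF}, but it is not bottleneck fair. Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao proposed PS-DSF to repair this \cite{PSDSF}. Their main theorem \cite[Theorem~3]{PSDSF} gives all five properties when whole servers are time-shared. When the resources of a server may be divided, it gives the three fairness properties, but neither Pareto optimality nor strategy proofness. The same authors later recovered Pareto optimality through proportional fairness, setting strategy proofness aside \cite{PFVDS}. We know of no earlier mechanism for divisible servers with placement constraints that is bottleneck fair, Pareto optimal and immune to false demands.

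Other works treat accessibility constraints when a task may combine resources from different places \cite{DRFMT}, or the welfare of fair and strategy-proof mechanisms \cite{Bei,Lou}. For linear utilities, efficiency, fairness and strategy proofness are known to conflict \cite{Schummer,Barman}. Those impossibility results do not carry over, because here a user only receives resources in the proportions it has declared. Indeed, time-shared PS-DSF has all five properties.

\noindent{\bf Our Contributions:}
We define \emph{Scaled PS-DSF} (SPS-DSF), which takes the time-shared PS-DSF allocation as a benchmark and multiplies it as far as divisible servers allow. It keeps sharing incentive and bottleneck fairness. It is Pareto optimal for positive demands, and strategy-proof provided that users cannot claim servers on which they cannot run (Theorem~\ref{th:main}). The difficulty is that one user's report changes the benchmark of everybody. We show that a user who inflates its demands or conceals servers suffers the largest \emph{relative} loss of benchmark.

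We then prove that no mechanism for divisible servers has all five properties. With unrestricted lies, Pareto optimality and strategy proofness exclude sharing incentive, and separately exclude bottleneck fairness (Theorem~\ref{th:claims}). For positive demands, this determines exactly which subsets of the five properties are attainable (Corollary~\ref{cor:class}). If only demands can be misreported, envy freeness still cannot be added to the properties of SPS-DSF for weighted users (Theorem~\ref{th:envy}).

Section~\ref{sec:model} sets up the model and compares the known mechanisms. Section~\ref{sec:main} presents SPS-DSF, its properties and an algorithm. Section~\ref{sec:limits} contains the impossibility results, and Section~\ref{sec:conc} concludes. The appendix contains the proofs.

\section{Background and Model}\label{sec:model}
We use the model of \cite{PSDSF}. A cluster is a set $\cK$ of servers with $M$ resource types, where server $i$ has capacity vector $\bc_i=[c_{i,r}]$. There is a set $\cN$ of $N$ users with publicly known weights $\phi_n>0$, and $\Phi:=\sum_n\phi_n$.

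User $n$ has a nonzero per-task demand vector $\bd_n=[d_{n,r}]\ge0$ and a nonempty set $E_n$ of \emph{eligible} servers. Each eligible server has a positive amount of every resource that $n$ demands. We say that demands are \emph{positive} if $d_{n,r}>0$ for all $n,r$. Alone on a server $i\in E_n$, user $n$ can run
\begin{equation}
\gamma_{n,i}:=\min_{r:\,d_{n,r}>0}\frac{c_{i,r}}{d_{n,r}}
\end{equation}
tasks, and any resource attaining this minimum is \emph{dominant} for $n$ at $i$. We set $\gamma_{n,i}:=0$ for $i\notin E_n$.

An allocation gives user $n$ the resources $x_{n,i}\bd_n$ on server $i$, where $x_{n,i}\ge0$ is real and vanishes for $i\notin E_n$. We write $\bx_n=[x_{n,i}]$ and $x_n=\sum_ix_{n,i}$. Throughout, \emph{feasible} refers to the Resource Division Multiplexing (RDM) constraint
\begin{equation}\label{eq:rdm}
\sum_nx_{n,i}d_{n,r}\le c_{i,r},\quad\forall i,r.
\end{equation}
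The Time Division Multiplexing (TDM) constraint is $\sum_{n:\,i\in E_n}x_{n,i}/\gamma_{n,i}\le1$ for all $i$. It implies \eqref{eq:rdm}, since $\gamma_{n,i}\bd_n\le\bc_i$.

\subsection{Sharing Properties}
A mechanism maps the reported pairs $(\bd_n,E_n)$ to an allocation that is feasible for the reports. If user $n$ is handed the resources $y_i\bd$ on each server $i$, the number of tasks it can run is
\begin{equation}
U_n(\bd,{\bf y}):=\sigma_n(\bd)\sum_{i\in E_n}y_i,
\end{equation}
where $\sigma_n(\bd):=\min_{r:\,d_{n,r}>0}d_r/d_{n,r}$. The five properties are as follows.
\begin{itemize}
\item \emph{Sharing incentive (SI):} $x_n\ge(\phi_n/\Phi)\sum_i\gamma_{n,i}$ for all $n$. We write $\alpha$-SI when the right side is multiplied by $\alpha$.
\item \emph{Envy freeness (EF):} $x_n/\phi_n\ge U_n(\bd_m,\bx_m)/\phi_m$ for all $n,m$.
\item \emph{Bottleneck fairness (BF):} If one resource $r$ is dominant for every user at all of its eligible servers, then the amounts $x_nd_{n,r}/\phi_n$ are max-min fair. That is, no feasible allocation raises one of them without lowering another that was no larger. The case $M=1$ is \emph{single resource fairness}.
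\item \emph{Pareto optimality (PO):} No feasible allocation raises some $x_n$ and lowers none.
\item \emph{Strategy proofness (SP):} Whatever the others report, if user $n$ receives $\bx_n$ when truthful and $\bx'_n$ when reporting $(\bd'_n,E'_n)$, then $U_n(\bd'_n,\bx'_n)\le x_n$.
\end{itemize}

We also use two weaker forms of SP. \emph{SP with verified placement} (V-SP) covers all reports with $E'_n\subseteq E_n$. It applies when the operator can check that a task runs on a claimed server. \emph{SP in demands} (D-SP) covers the reports with $E'_n=E_n$, and is the notion stated in \cite{DRF,PFVDS}. \emph{Group D-SP} means that no set of users can all strictly gain by jointly misreporting their demands.

\subsection{PS-DSF for Time-Shared Servers}
Let $t_{n,i}\ge0$ be the fraction of time that server $i$ gives to user $n$, with $t_{n,i}=0$ for $i\notin E_n$ and $\sum_nt_{n,i}\le1$. Consider the Eisenberg--Gale program \cite{EG}
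\begin{equation}\label{eq:eg}
\max_{t}\ \sum_n\phi_n\log u_n,\qquad u_n=\sum_it_{n,i}\gamma_{n,i}.
\end{equation}
By strict concavity the optimal vector $[u_n]$ is unique, and it is positive. From now on $u_n$ denotes this optimal value, which we call the \emph{benchmark} of user $n$.

Put $p_i:=\max_n\phi_n\gamma_{n,i}/u_n$. The first-order optimality conditions of \eqref{eq:eg} are
\begin{align}
p_i>0\ &\Rightarrow\ \textstyle\sum_nt_{n,i}=1,\label{eq:full}\\
t_{n,i}>0\ &\Rightarrow\ p_i=\phi_n\gamma_{n,i}/u_n.\label{eq:best}
\end{align}
Multiplying \eqref{eq:best} by $t_{n,i}$ and summing gives
\begin{equation}\label{eq:budget}
\sum_ip_it_{n,i}=\phi_n,\qquad\sum_ip_i=\Phi.
\end{equation}
Thus each server spends all of its time on the eligible users with the least weighted virtual dominant share $u_n/(\phi_n\gamma_{n,i})$. This is the characterization of PS-DSF under TDM in \cite[Theorem~2]{PSDSF}. Its equivalence with \eqref{eq:eg} was observed in \cite{PFVDS}.

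\subsection{Challenges with Divisible Servers}
The usual route to PO and SP is to make $x_n/b_n$ max-min fair for some normalization $b_n$. In \cite{CDRF}, following Kalai and Smorodinsky \cite{KS}, $b_n$ is the number of tasks that user $n$ could run alone in the cluster. With placement constraints there are two ways to count these tasks \cite{TSF}.

Counting only the eligible servers gives SI and PO, but loses BF. For instance, take one resource, two unit servers and two equally weighted users with unit demand, the second of whom can use only one server. The users receive $4/3$ and $2/3$ tasks rather than one each.

Counting all servers gives TSF, which also loses BF \cite{PSDSF}. TSF is credited with SI in \cite{PSDSF,PFVDS}, but the guarantee in \cite{TSF} relies on specially chosen weights, and SI as defined above fails. Let $\bc_1=[4,16]$ and $\bc_2=[16,4]$, and confine two equally weighted users with $\bd_1=[1,4]$ and $\bd_2=[4,1]$ to server~1. Both have $b_n=5$, so each receives $4/5$ of a task, whereas SI requires $x_1\ge2$.

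In both rules $b_n$ depends only on the report of user $n$, which keeps the incentives simple. We will give up this independence. Table~\ref{tab} compares the resulting mechanism with earlier ones.

\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for divisible servers with placement constraints and positive demands. PF is proportional fairness. The entry $*$ is described in Theorem~\ref{th:main}(d).}
\label{tab}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
 & TSF & PS-DSF & PS-DSF & PF & SPS-DSF\\
 & & (RDM) & (TDM) & & \\
\hline\hline
SI & & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
BF & & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
EF & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $*$\\ \hline
PO & $\checkmark$ & & & $\checkmark$ & $\checkmark$\\ \hline
V-SP & $\checkmark$ & & $\checkmark$ & & $\checkmark$\\ \hline
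SP & $\checkmark$ & & $\checkmark$ & & \\ \hline
\end{tabular}
\end{table}

\section{Scaled Per-Server Dominant-Share Fairness}\label{sec:main}
Time-sharing leaves resources idle, and SPS-DSF uses them to multiply the benchmarks. For a set $S$ of servers, let
\begin{equation}
\cN(S):=\{m\mid E_m\cap S\neq\emptyset\}.
\end{equation}
When $\cN(S)\ne\emptyset$, let $\tau(S)$ be the largest $\tau$ for which some feasible allocation $\{y_{m,i}\}$ satisfies
\begin{equation}\label{eq:tau}
\sum_{i\in S}y_{m,i}\ge\tau u_m,\quad\forall m\in\cN(S).
\end{equation}
This is the best multiple of the benchmark that $S$ alone can offer to all users with access to it.

\begin{definition}
The \emph{level} of user $n$ is
\begin{equation}\label{eq:level}
\ell_n:=\max\{\tau(S)\mid S\cap E_n\neq\emptyset\}.
\end{equation}
\end{definition}

\begin{definition}
A feasible allocation satisfies \emph{SPS-DSF} if $x_n=\ell_nu_n$ for all $n$, and
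\begin{equation}\label{eq:prio}
x_{m,i}>0,\ i\in E_n\ \Rightarrow\ \ell_n\ge\ell_m.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:exist}
An SPS-DSF allocation always exists.
\end{lemma}

The SPS-DSF mechanism returns any such allocation for the reported demands and eligible sets.

\subsection{An Example}
Let $\bc_1=[12,6]$ and $\bc_2=[6,12]$. Two equally weighted users with $\bd_1=[6,1]$ and $\bd_2=[1,6]$ are eligible for both servers. Giving server $n$ to user $n$ satisfies PS-DSF under both TDM and RDM, so $u_1=u_2=2$. Here $\tau(\{1\})=\tau(\{2\})=3/7$ and $\tau(\{1,2\})=9/7$. SPS-DSF therefore gives each user $18/7$ tasks, with $x_{1,1}=x_{2,2}=66/35$ and $x_{1,2}=x_{2,1}=24/35$. Every resource is then fully used.

The gain can approach a factor of $M$. Take $M$ servers and $M$ equally weighted, unconstrained users, and a small $\epsilon>0$. Let $d_{n,n}=1$ and $c_{n,n}=1+\epsilon$, and let $d_{n,r}=\epsilon$ and $c_{n,r}=1$ for $r\ne n$. Giving server $n$ to user $n$ again satisfies PS-DSF and yields $1+\epsilon$ tasks each. Sharing every server equally shows that SPS-DSF yields at least $M/(1+(M-1)\epsilon)$ tasks each.

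\subsection{The Properties of the SPS-DSF Allocation Mechanism}
A user who inflates its demands may lower the benchmarks of its competitors, and could hope to profit from the capacity they release. The next lemma is what prevents this. Primes denote quantities computed from the altered reports.

\begin{lemma}\label{lem:ratio}
Let $C$ be a nonempty set of users. Suppose each $n\in C$ changes its report to $\bd'_n\ge\bd_n$ and $E'_n\subseteq E_n$, and the other reports are unchanged. Then some $n\in C$ satisfies
\begin{equation}\label{eq:ratio}
\frac{u'_n}{u_n}\le\frac{u'_m}{u_m},\quad\forall m\in\cN.
\end{equation}
\end{lemma}

Its proof counts the money spent on a set of servers, a familiar technique for monotonicity results in linear Fisher markets (see, e.g., \cite{JV}).

\begin{theorem}\label{th:main}
Under RDM, for all clusters, weights and placement constraints, SPS-DSF has the following properties.
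\begin{itemize}
\item[(a)] Every user runs at least as many tasks as under time-shared PS-DSF. Sharing incentive, bottleneck fairness and single resource fairness hold.
\item[(b)] It satisfies V-SP and group D-SP.
\item[(c)] No feasible allocation gives every user more tasks. If demands are positive, the allocation is Pareto optimal and the ratios $x_n/u_n$ are max-min fair.
\item[(d)] User $n$ does not envy user $m$ when $E_m\subseteq E_n$. For two users with positive demands, the allocation is envy-free.
\end{itemize}
\end{theorem}

Positivity of the demands, which is also assumed in \cite[Lemma~1]{PSDSF}, is needed only where stated. On a single server all users have the same level and $u_n=\phi_n\gamma_{n,1}/\Phi$, so for positive demands SPS-DSF reduces to DRF.

\subsection{SPS-DSF Allocation Algorithm}
Although \eqref{eq:level} ranges over exponentially many sets, for positive demands the levels can be found by standard max-min programming \cite{RLB}. First solve \eqref{eq:eg} and set $F=\emptyset$. Then repeat the following two steps until $F=\cN$.
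\begin{enumerate}
\item Find the largest $\lambda$ for which a feasible allocation has $x_n\ge\ell_nu_n$ for $n\in F$ and $x_n\ge\lambda u_n$ for $n\notin F$.
\item With this $\lambda$ fixed, maximize $x_n$ under the same constraints, separately for each $n\notin F$. Add to $F$, with level $\lambda$, all users whose maximum is $\lambda u_n$.
\end{enumerate}
By the max-min fairness in Theorem~\ref{th:main}(c), Step~1 returns the least level outside $F$, and Step~2 selects exactly the users at that level. A last linear program finds an allocation with these totals that obeys \eqref{eq:prio}. In all, the algorithm solves one Eisenberg--Gale program and $O(N^2)$ linear programs.

\section{Limits on Further Extensions}\label{sec:limits}
Theorem~\ref{th:main} excludes false claims of eligibility and allows some envy. We now show that neither concession can be removed. The two theorems below concern arbitrary mechanisms under RDM, with no symmetry or continuity assumed. They hold even if only positive demands may be reported.

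\begin{theorem}\label{th:claims}
Fix $\alpha\in(0,1]$, any number $N\ge2$ of users, and any weights. There is a cluster with four resource types and at most five servers on which every mechanism satisfying PO and SP violates both BF and $\alpha$-SI. For $N=2$, four servers suffice.
\end{theorem}

For two users with positive demands, Theorem~\ref{th:main} gives SI, BF, EF, PO and V-SP together. False claims of eligibility are therefore exactly the obstacle in that case. Theorem~\ref{th:claims} also shows that the three earlier combinations in Table~\ref{tab} given by TSF, PF and time-shared PS-DSF are the only maximal ones when SP is unrestricted.

\begin{corollary}\label{cor:class}
Consider mechanisms defined for all clusters, weights, placement constraints and positive demands. A subset of $\{$SI, BF, EF, PO, SP$\}$ is satisfied by some such mechanism if and only if it contains neither $\{$PO, SP, SI$\}$ nor $\{$PO, SP, BF$\}$.
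\end{corollary}

The next theorem applies even when the placement constraints are publicly known.

\begin{theorem}\label{th:envy}
Fix $\alpha\in(0,1]$. In each of the following cases there are a cluster and user weights for which no mechanism satisfies PO, EF, $\alpha$-SI and D-SP:
\begin{itemize}
\item[(i)] two resource types, five servers and twelve users;
\item[(ii)] three resource types, two servers and six users.
\end{itemize}
On the same clusters, for a suitable number of equally weighted users, no mechanism satisfies PO, EF, $\alpha$-SI and group D-SP.
\end{theorem}

With one resource type RDM and TDM coincide, so PS-DSF has all five properties. With one server, DRF has them. Hence the number of resource types in (i) and the number of servers in (ii) are the smallest possible.

\section{Conclusion}\label{sec:conc}
We examined whether the guarantees of PS-DSF for time-shared servers can be obtained for divisible servers. They cannot all be obtained, by any mechanism. For positive demands and verified placement, SPS-DSF attains all of them except full envy freeness, which cannot be added for weighted users. Two questions remain open. We do not know whether SI, BF and V-SP are compatible with full Pareto optimality when some demands are zero. We also do not know whether Theorem~\ref{th:envy} holds for equal weights when only one user may lie.

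\appendix

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
List the sets $S$ with $\cN(S)\ne\emptyset$ as $S_1,S_2,\dots$ in nonincreasing order of $\tau(S)$. For each $k$, choose a feasible allocation $y^k$ that uses only servers in $S_k$ and gives exactly $\tau(S_k)u_m$ tasks to each $m\in\cN(S_k)$. Let $k(n)$ be the first index $k$ with $S_k\cap E_n\ne\emptyset$, and put $x_{n,i}:=y^{k(n)}_{n,i}$. Then $\ell_n=\tau(S_{k(n)})$ and $x_n=\ell_nu_n$.

Suppose $x_{m,i}>0$. Then $i\in S_{k(m)}\cap E_m$. No earlier set contains $i$, because such a set would meet $E_m$. Hence all users with tasks on server $i$ have the same index $k$, and the load of $i$ is at most its load under $y^k$. This proves feasibility. If in addition $i\in E_n$, then $S_{k(m)}$ meets $E_n$, so $\ell_n\ge\ell_m$. This is \eqref{eq:prio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
We have $\gamma'_{m,i}\le\gamma_{m,i}$ for all $m,i$, with equality for $m\notin C$. Let $t$ and $t'$ be optimal for \eqref{eq:eg} before and after the change. Put $\mu:=\max_mu_m/u'_m$, and let $T$ be the set of users attaining this maximum. We must show that $T$ meets $C$, so assume it does not.

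Let $S$ be the set of servers $i$ with $t_{m,i}>0$ for some $m\in T$. For such $i$ and $m$, condition \eqref{eq:best} gives
\[
p'_i\ge\frac{\phi_m\gamma_{m,i}}{u'_m}=\mu p_i>0.
\]
For $i\in S$ and $k\notin T$, on the other hand,
\[
\frac{\phi_k\gamma'_{k,i}}{u'_k}\le\frac{u_k}{u'_k}\,p_i<\mu p_i.
\]
By \eqref{eq:full} and \eqref{eq:best}, $t'$ gives all the time of every server in $S$ to users in $T$. Under $t$, the users in $T$ use only servers in $S$. Applying \eqref{eq:budget} to $t'$ and then to $t$, we get
\[
\sum_{m\in T}\phi_m\ge\sum_{i\in S}p'_i\ge\mu\sum_{i\in S}p_i\ge\mu\sum_{m\in T}\phi_m.
\]
So $\mu\le1$. Thus $u'_m\ge u_m$ for all $m$, and the inequality is strict for $m\in C$ because these users lie outside $T$. But $t'$ is admissible in the original program, where it gives each user at least $u'_m$. This contradicts the optimality of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
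Let $\{x_{n,i}\}$ satisfy SPS-DSF, and let $t$ be optimal for \eqref{eq:eg}.

\noindent{\bf Sharing incentive:}
The allocation $\{t_{n,i}\gamma_{n,i}\}$ is feasible, so $\ell_n\ge\tau(\cK)\ge1$ and $x_n\ge u_n$. Summing $\phi_n\gamma_{n,i}/u_n\le p_i$ over $i$ and using \eqref{eq:budget} gives $u_n\ge(\phi_n/\Phi)\sum_i\gamma_{n,i}$.

\noindent{\bf Bottleneck and single resource fairness:}
Suppose $\gamma_{n,i}=c_{i,r}/d_{n,r}$ for all $n$ and all $i\in E_n$. Then \eqref{eq:rdm} for resource $r$ is the TDM constraint. The time fractions $x_{n,i}/\gamma_{n,i}$ are therefore admissible in \eqref{eq:eg}. Since $x_n\ge u_n$ for all $n$, they are optimal and $x_n=u_n$.

Write $a_n:=x_nd_{n,r}/\phi_n$. By \eqref{eq:full} and \eqref{eq:best}, each server that has an eligible user gives all of resource $r$ to eligible users with the least value of $a_m$. Hence, for every $n$, the users with $a_m\le a_n$ hold all of resource $r$ on every server that any of them can use. Raising $a_n$ must lower the amount of one of these users.

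\noindent{\bf Strategy proofness:}
Let the users of a nonempty set $C$ misreport. We treat two cases together: either $C$ is a single user with $E'_n\subseteq E_n$, or $C$ is arbitrary and no eligible set changes. In both cases a member $n$ runs $\sigma_n(\bd'_n)x'_n$ tasks. If some member has $\sigma_n(\bd'_n)=0$, that member does not gain and we are done.

Multiplying a reported vector $\bd'_n$ by $s>0$ divides $u'_n$ by $s$. It changes no other benchmark and no value $\tau'(S)$. It therefore divides $x'_n$ by $s$ and changes no user's true number of tasks. So we may assume that $\sigma_n(\bd'_n)=1$, and hence $\bd'_n\ge\bd_n$, for all $n\in C$.

Take $n\in C$ as in Lemma~\ref{lem:ratio} and put $\theta:=u'_n/u_n$. Choose $S$ with $S\cap E'_n\ne\emptyset$ and $\tau'(S)=\ell'_n$. Then $S$ also meets $E_n$. No other user has changed its eligible set, so $\cN'(S)=\cN(S)$.

An allocation $\{y_{m,i}\}$ attaining $\tau'(S)$ remains feasible for the true demands and eligible sets. By \eqref{eq:ratio},
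\[
\sum_{i\in S}y_{m,i}\ge\ell'_nu'_m\ge\ell'_n\theta u_m,\quad\forall m\in\cN(S).
\]
Therefore $\ell_n\ge\tau(S)\ge\theta\ell'_n$, and
\[
x_n=\ell_nu_n\ge\ell'_nu'_n=x'_n.
\]
User $n$ does not gain, which proves both V-SP and group D-SP.

\noindent{\bf Pareto optimality:}
Every $m\in\cN(S)$ has $x_m\ge\tau(S)u_m$. By the maximality of $\tau(S)$, when $\cN(S)\ne\emptyset$ there is no feasible allocation with
\begin{equation}\label{eq:block}
\sum_{i\in S}y_{m,i}>x_m,\quad\forall m\in\cN(S).
\end{equation}
Taking $S=\cK$ gives the first claim of (c).

Now let demands be positive, and suppose that a Pareto improvement exists. Choose one, $\{y_{m,i}\}$, for which $T:=\{m\mid y_m>x_m\}$ is as large as possible. Let $S$ be the set of servers on which it gives tasks to users in $T$, so that $T\subseteq\cN(S)$.

Suppose some $m\notin T$ is eligible for a server $i\in S$. Pick $n\in T$ with $y_{n,i}>0$, and lower $y_{n,i}$ slightly, keeping $y_n>x_n$. This frees a positive amount of every resource on server $i$, so $y_{m,i}$ can be raised. That enlarges $T$, which is impossible. Hence $\cN(S)=T$. But then \eqref{eq:block} holds, a contradiction.

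For max-min fairness, suppose a feasible allocation has $y_n>x_n$, and $y_m\ge x_m$ for all $m$ in $W:=\{m\mid\ell_m\le\ell_n\}$. By \eqref{eq:prio}, SPS-DSF places no user outside $W$ on a server for which a user in $W$ is eligible. Giving ${\bf y}_m$ to the users in $W$ and $\bx_m$ to the others is thus feasible. It is a Pareto improvement, which we have just excluded.

\noindent{\bf Envy:}
If $m$ has no tasks on $E_n$, then $n$ does not envy $m$. Otherwise $\ell_n\ge\ell_m$ by \eqref{eq:prio}.

Suppose first that $t_{m,j}>0$ for some $j\in E_n$, as is always the case when $E_m\subseteq E_n$. Since $\gamma_{m,j}\sigma_n(\bd_m)\bd_n\le\gamma_{m,j}\bd_m\le\bc_j$, we have $\gamma_{n,j}\ge\sigma_n(\bd_m)\gamma_{m,j}$. By \eqref{eq:best},
\begin{equation}\label{eq:noenvy}
\frac{u_n}{\phi_n}\ge\frac{\gamma_{n,j}}{p_j}\ge\sigma_n(\bd_m)\frac{\gamma_{m,j}}{p_j}=\sigma_n(\bd_m)\frac{u_m}{\phi_m}.
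\end{equation}
Together with $\ell_n\ge\ell_m$, this gives
\[
\frac{x_n}{\phi_n}\ge\sigma_n(\bd_m)\frac{x_m}{\phi_m}\ge\frac{U_n(\bd_m,\bx_m)}{\phi_m}.
\]

Suppose next that no such $j$ exists, that $N=2$, and that demands are positive. By \eqref{eq:full}, $x_n\ge u_n=\sum_i\gamma_{n,i}$. So user $n$ exhausts a resource on each server in $E_n$, and $m$ has no tasks there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:claims}]
Put $\kappa:=\alpha\min(\phi_1,\phi_2)/\Phi$, $L:=3/\kappa\ge6$ and $H:=9L^3$. Take four servers with capacities
\begin{align*}
\bc_A&=[8L^2,4L,H,H], & \bc_P&=[H,H,H,2L^2],\\
\bc_B&=[4L,8L^2,H,H], & \bc_Q&=[H,H,2L^2,H].
\end{align*}
Users 1 and 2 will report the demands
\begin{align*}
\bd_1&=[4L,1,1,L], & \bd_1^+&=[4L,2,1,L],\\
\bd_2&=[1,4L,L,1], & \bd_2^+&=[2,4L,L,1].
\end{align*}
If $N>2$, add a fifth server of capacity $[1,1,1,1]$. The other users always report demand $[1,1,1,1]$ and this server only. Every resource is dominant for them, and they never share a server with users 1 and 2.

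The capacities other than $H$ allow at most $2L^2$ tasks on each of $A,B,P,Q$, and no demand exceeds $4L$. So the capacities $H$ are never reached. With either of its two demand vectors, user 1 can run $2L$, $1$, $2L$ and $2L^2$ tasks alone on $A$, $B$, $P$ and $Q$, respectively. The construction is symmetric under exchanging the two users, servers $A\leftrightarrow B$ and $P\leftrightarrow Q$, and resources $1\leftrightarrow2$ and $3\leftrightarrow4$.

Assume that a mechanism satisfies PO, SP and at least one of BF and $\alpha$-SI. We follow it through five profiles. Each is written $(\bd,E_1\,|\,E_2)$, where $\bd$ is the demand of user 1; user 2 has demand $\bd_2$ in all five. The constraint on server $Q$ is always
\begin{equation}\label{eq:Q}
x_{1,Q}+Lx_{2,Q}\le2L^2.
\end{equation}

\emph{Profile 1:} $(\bd_1^+,\{Q\}\,|\,\{Q\})$. Resource 3 is dominant for every user at its only server. Either BF or $\alpha$-SI gives user 1 at least a fraction $\kappa$ of that resource on $Q$, so $x_1\ge2\kappa L^2=6L$. By \eqref{eq:Q}, $x_2\le2L-6$.

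\emph{Profile 2:} $(\bd_1^+,\{Q\}\,|\,\{A,Q\})$. User 2 can reach this profile from Profile~1 by claiming $A$, so SP gives $x_{2,Q}\le2L-6$. By PO, \eqref{eq:Q} is tight, and hence $x_1\ge6L$.

\emph{Profile 3:} $(\bd_1^+,\{A,B,P,Q\}\,|\,\{A,Q\})$. User 1 can move to Profile~2 by concealing servers, so $x_1\ge6L$. Servers $A,B,P$ supply it with at most $4L+1$ tasks, so $x_{1,Q}>0$. With demand $\bd_1^+$, the constraints on $A$ reduce to $x_{1,A}+2Lx_{2,A}\le2L$.

If $x_{2,A}>0$, move a small number $\eta$ of the tasks of user 2 from $A$ to $Q$. User 1 gives up $L\eta$ tasks on $Q$ and adds $2L\eta$ on $A$, contradicting PO. So $x_{2,A}=0$, and by PO user 1 receives all $4L+1$ tasks on $A,B,P$.

\emph{Profile 4:} $(\bd_1,\{A,B,P\}\,|\,\{A,Q\})$. Since $\bd_1^+\ge\bd_1$, user 1 can run $4L+1$ tasks by reporting as in Profile~3. By SP it receives that many here, so $x_{1,A}=2L$. This exhausts resource 1 on $A$. Therefore $x_2=x_{2,Q}\le2L$.

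\emph{Profile 5:} $(\bd_1,\{A,B,P\}\,|\,\{A,B,Q\})$. User 2 can reach this profile from Profile~4 by claiming $B$, so $x_{2,A}+x_{2,Q}\le2L$. It is the only user eligible for $Q$, so PO gives $x_{2,Q}=2L$. Hence $x_{2,A}=0$.

Profile~5 is fixed by the symmetry. Repeating the argument with the roles of the users exchanged shows that $x_{1,B}=0$ in the same profile. Thus $x_1\le4L$ and $x_2\le4L$ there. Now consider
\begin{gather*}
y_{1,P}=y_{2,Q}=2L,\qquad y_{1,B}=y_{2,A}=\tfrac12,\\
y_{1,A}=y_{2,B}=2L-\tfrac1{8L}.
\end{gather*}
On $A$ this uses exactly $8L^2$ of resource 1 and less than $4L$ of resource 2, and symmetrically on $B$. It is feasible and gives both users more than $4L$ tasks, contradicting PO.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Necessity is Theorem~\ref{th:claims}. Any subset containing neither triple omits SP, or omits PO, or lies within $\{$EF, PO, SP$\}$. Weighted proportional fairness under RDM satisfies SI, BF, EF and PO \cite[Theorems~2--4]{PFVDS}. TSF satisfies EF, PO and SP \cite{TSF}. Time-shared PS-DSF is feasible under RDM and satisfies SI, BF, EF and SP \cite[Theorem~3]{PSDSF}.

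Because false claims of eligibility matter here, we check SP for the last mechanism directly. Suppose user $n$ gains by some report, scaled so that $\sigma_n(\bd'_n)=1$. Then $\gamma'_{n,i}\le\gamma_{n,i}$ for $i\in E_n$, and
\[
u'_n\ge\sum_{i\in E_n}t'_{n,i}\gamma'_{n,i}>u_n.
\]
So $n$ belongs to $T:=\{m\mid u'_m>u_m\}$. If $m\in T$, $i\in E_m$ and $t'_{m,i}>0$, then
\[
p'_i=\phi_m\gamma'_{m,i}/u'_m<\phi_m\gamma_{m,i}/u_m\le p_i.
\]
If $m\notin T$ and $t_{m,i}>0$, then $p'_i\ge\phi_m\gamma_{m,i}/u'_m\ge p_i$. These two cases involve disjoint sets of servers. We can therefore give the users in $T$ the fractions $t'$ on their truly eligible servers, and the other users the fractions $t$. This strictly improves the objective of \eqref{eq:eg}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:envy}]
We show that PO, EF and $\alpha$-SI force two resources of one server to be saturated. A user then gains by inflating a non-dominant demand, as in the known manipulation of proportional fairness \cite{DRF,BR}.

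Put $R:=8/\alpha$, $\epsilon:=1/(2R^3)$ and $H:=2R^2$. Let $\omega:=1/k$ for an integer $k\ge50/\epsilon^2$. A \emph{link} $(\bd;\,j\to i)$ is a pair of users with demand $\bd$. Its \emph{heavy} user has weight 1 and is eligible only for server $i$. Its \emph{light} user has weight $\omega$ and is eligible for servers $i$ and $j$.

\noindent{\bf The two instances:}
In case (i), the servers are
\begin{gather*}
\bc_0=[1,1],\quad \bc_1=[R,H],\quad \bc_2=[H,1/R],\\
\bc_3=[H,R],\quad \bc_4=[1/R,H],
\end{gather*}
and the links are
\begin{align*}
\Lambda_1&=([1,\epsilon];\,1\to0), & \bar\Lambda_1&=([\epsilon,1];\,3\to0),\\
\Lambda_2&=([1,R^{-3}];\,2\to1), & \bar\Lambda_2&=([R^{-3},1];\,4\to3),\\
\Lambda_3&=([1,1];\,0\to2), & \bar\Lambda_3&=([1,1];\,0\to4).
\end{align*}
In case (ii), the servers are $\bc_0=[1,1,H]$ and $\bc_1=[H,H,1]$, and the links are
\begin{align*}
\Lambda_1&=([1,\epsilon,1/R];\,1\to0),\\
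\bar\Lambda_1&=([\epsilon,1,1/R];\,1\to0),\\
\Lambda_2&=([1,1,R];\,0\to1).
\end{align*}
The capacities $H$ are never reached, because the other constraints bound the corresponding loads by $R^2$ in case (i) and by $2R$ in case (ii). The light user $l$ of every link $j\to i$ has $\gamma_{l,j}=R\gamma_{l,i}$, and the total weight is at most 7.

Call the heavy users of $\Lambda_1$ and $\bar\Lambda_1$ users $a$ and $b$. We consider two profiles, obtained by setting the demand of $a$ for resource 2 to $\delta=\epsilon/2$ or to $\delta=\epsilon$. All other users are as listed. Let $\{x_{n,i}\}$ satisfy PO, EF and $\alpha$-SI in either profile.

\noindent{\bf Placement of the light users:}
Let $h$ and $l$ be the heavy and light users of a link $j\to i$. In both profiles $\bd_h\le\bd_l$ and $x_h\le\gamma_{l,i}$. Since $h$ does not envy $l$,
\[
x_{l,i}\le\omega x_h\le\omega\gamma_{l,i}.
\]
By $\alpha$-SI, $x_l\ge\alpha\omega R\gamma_{l,i}/7>\omega\gamma_{l,i}$. Hence $x_{l,j}>0$. We may therefore \emph{move} a small number of tasks along the link, meaning that $l$ transfers them from $j$ to $i$.

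At most four light users are eligible for server 0. Each has a demand vector that is at least $\bd_a$ or at least $\bd_b$ in every coordinate. As $x_a,x_b\le1$, EF limits each of them to $\omega$ tasks on server 0. Their total consumptions $e_1$ and $e_2$ of resources 1 and 2 there satisfy
\begin{equation}\label{eq:small}
0\le e_1,e_2\le4\omega.
\end{equation}

\noindent{\bf Saturation of server 0:}
Suppose resource 1 is not saturated on server 0, and let $\eta>0$ be small.

In case (i), move $\eta$ tasks along each of $\Lambda_1$ and $\Lambda_2$, and $\eta R^{-3}$ tasks along $\Lambda_3$. The loads of resource 1 on server 1 and of resource 2 on server 2 do not change. The load of resource 2 on server 0 changes by $\eta(\epsilon-R^{-3})<0$.

In case (ii), move $\eta$ tasks along $\Lambda_1$ and $\eta R^{-2}$ tasks along $\Lambda_2$. The load of resource 3 on server 1 does not change. The load of resource 2 on server 0 changes by $\eta(\epsilon-R^{-2})<0$.

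In both cases, for small $\eta$, the new allocation is feasible, every user keeps its number of tasks, and no resource of server 0 is saturated. User $a$ can then be given more tasks, contradicting PO. So resource 1 is saturated on server 0. These moves involve only light users, whose data are symmetric in resources 1 and 2. The mirror-image moves show that resource 2 is saturated as well.

\noindent{\bf A profitable lie:}
Saturation means that
\[
x_a+\epsilon x_b=1-e_1,\qquad\delta x_a+x_b=1-e_2,
\]
and hence
\[
x_a=\frac{1-\epsilon-e_1+\epsilon e_2}{1-\epsilon\delta}.
\]
By \eqref{eq:small}, $x_a$ is within $4\omega/(1-\epsilon^2)\le5\omega$ of $g(\delta):=(1-\epsilon)/(1-\epsilon\delta)$. Moreover,
\[
g(\epsilon)-g(\epsilon/2)\ge\frac{(1-\epsilon)\epsilon^2}{2}>\frac{\epsilon^2}{4}>10\omega.
\]
So $x_a$ is strictly larger for $\delta=\epsilon$ than for $\delta=\epsilon/2$. If the true value is $\epsilon/2$, user $a$ can run all the tasks it obtains by reporting $\epsilon$. This violates D-SP.

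\noindent{\bf Equal weights:}
Replace each heavy user by $k$ identical copies, and give all users the same weight. Suppose a mechanism satisfies PO, EF and $\alpha$-SI for this population. By EF, the copies of a heavy user run equal numbers of tasks.

In each of the two profiles, merge the copies by adding their allocations. The merged allocation satisfies $\alpha$-SI and EF for the weights $1$ and $\omega=1/k$, by summing and averaging the inequalities for the copies. It also satisfies PO, since any improvement could be split equally among the copies. The argument above thus applies to the merged allocations. It shows that all $k$ copies of $a$ strictly gain when they jointly report $\epsilon$ in place of $\epsilon/2$, which violates group D-SP.
\end{proof}

\end{document}
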